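# Isotonic estimation of abundance from grouped sighting distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

An observer travels along a line and records, in classes, the perpendicular and forward distances at which stationary objects are first seen. The objects are detected independently, with a common hazard that is non-increasing in the distance from the line and in the distance from the observer. It is shown that this order restriction can replace certain detection on the line, uniform placement of the objects, and smoothness of the detection function. The number of objects in a strip is estimated by pooling adjacent violators. A confidence interval, possibly unbounded, is valid in finite samples for every such hazard and every placement. Suppose further that the objects are well spread, that the hazard is bounded and positive on and just beyond the strip, and that the classes shrink suitably with the length $L$ of the line. Then the relative error is of order $L^{-1/5}$ for a strip away from the line and $L^{-1/7}$ for a strip that adjoins it. Both rates are minimax, even for ungrouped data.

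*Keywords:* Counts; Distance sampling; Identifiability; Minimax rate; Order restrictions; Removal method

## 1. Introduction

The question studied here is whether order restrictions are enough to determine how many objects a line transect survey has missed. In the usual analysis, described by Buckland et al. (2001), only perpendicular distances are used. Their intensity is the product of the density of objects and the probability $g(x)$ of detection at distance $x$. The two factors are separated by supposing that the first is constant and that $g(0)=1$, and it then remains to estimate the density $f$ of the observed distances at zero. Johnson and Routledge (1985) and Woodroofe and Zhang (1999) proposed to do this with shape restrictions in place of a parametric model.

Monotonicity of $g$ cannot complete that programme. It gives no check on either supposition. Even if both are granted, it gives no finite upper confidence limit for $f(0)$, because a narrow spike at zero cannot be excluded; see Donoho (1988) for this phenomenon and Woodroofe and Sun (1993) for the related inconsistency of the maximum likelihood estimator. The kernel methods of Mack and Quang (1998) and Jang and Loh (2010) retain both suppositions and add smoothness. Baer et al. (2025) discuss the irregularity of $f(0)$ as a functional.

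Many surveys, however, record the distance and angle of each sighting, and so its forward distance too. Hazard models for such data were developed by Hayes and Buckland (1983) and Skaug and Schweder (1999), among others. The closest earlier work is that of Borchers and Cox (2017). They showed, with parametric hazards, that forward distances allow the assumption of uniformity to be dropped and carry information about $g(0)$. Other approaches require a second observer (Borchers et al., 1998).

Here there is one observer, and the hazard is restricted only by an ordering: an object is at least as easy to see when it is nearer to the line and nearer to the observer. The reason that this can suffice is geometric. As an object comes abeam, its distance from the observer is stationary. The ordering then forces the detection probabilities in the last two short stretches of its track to be nearly equal, on average over objects. These stretches form a two-sample removal experiment in the sense of Moran (1951) and Zippin (1956). Reading times of detection as removal data is familiar (Farnsworth et al., 2002), and so is weighting by estimated capture probabilities that depend on a covariate (Huggins, 1989). What appears to be new is that an order restriction supplies the equality of capture probabilities which the removal method otherwise has to assume.

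The estimator is constructed in Section 2. In Section 3 it is shown to give a confidence interval that is valid for all sample sizes and all positions of the objects. Section 4 adds bounds on the hazard and on the concentration of the objects, but no smoothness. It contains the two rates, matching lower bounds, and a normal limit for strips away from the line.

## 2. The estimator

### 2.1. The model

Objects lie at fixed, unknown perpendicular distances $X_1,X_2,\ldots>0$, finitely many in any bounded interval. As the observer advances, the forward distance $y$ of each object decreases from $\infty$ to $0$. Objects are detected independently, and one at distance $x$ is still unseen at $y$ with probability

$$S(x,y)=\exp\Big\{-\int_y^\infty h\big(x,\sqrt{x^2+t^2}\big)\,dt\Big\}.$$

The hazard $h(x,r)$ is finite and non-negative for $0\le x\le r$, $r>0$, and $S(x,y)>0$ for $y>0$. Objects not seen by $y=0$ are not recorded, so that $g(x)=1-S(x,0)$. It is required throughout that

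$$h(x,r)\ge h(x',r')\quad\text{whenever } x\le x' \text{ and } r\le r'. \tag{1}$$

This allows non-increasing functions of $r$ alone, products of such functions with non-increasing functions of $x$, and hazards whose contours are ellipses elongated in the direction of travel. It excludes hazards that fall as an object comes abeam. Moving objects and unrecorded differences in detectability are also outside the model.

Let $0\le x_0<\cdots<x_m\le w_1<w_2$ and $\tau>0$ be constants for which

$$x_j^2-x_{j-1}^2\ge 3\tau^2,\quad j=1,\ldots,m. \tag{2}$$

The quantity to be estimated is $N=\#\{i: x_0<X_i\le x_m\}$. Let $D$ be the number of these objects first seen at $y>2\tau$. Among the objects in class $j$, that is, in $(x_{j-1},x_j]$, let $A_j$ be the number first seen at $\tau<y\le2\tau$ and $B_j$ the number first seen at $y\le\tau$. Let $A_*$ and $B_*$ be the corresponding counts for the *outer class* $(w_1,w_2]$. Write $n_j=A_j+B_j$, $n=n_1+\cdots+n_m$, and $n_*=A_*+B_*$. Only these counts are used.

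### 2.2. A removal problem

The conditional probabilities of detection in the last two stretches are

$$p(x)=1-\frac{S(x,\tau)}{S(x,2\tau)},\qquad q(x)=1-\frac{S(x,0)}{S(x,\tau)}.$$

**Lemma 1.** *The function $p$ is non-increasing, and $p\le q$. Moreover, $q(x)\le p(x')$ if $x'\ge0$ and $x'^2\le x^2-3\tau^2$.*

**Proof.** The quantities $-\log[1-q(x)]$ and $-\log[1-p(x')]$ are the integrals over $0<y<\tau$ of

$$h\big(x,\sqrt{x^2+y^2}\big)\quad\text{and}\quad h\big(x',\sqrt{x'^2+(y+\tau)^2}\big).$$

Since $0\le(y+\tau)^2-y^2\le3\tau^2$, all three assertions follow from (1). □

Call an object *remaining* if it is unseen at $y=2\tau$. Let $Y_j$ be the number remaining in class $j$, and let $Y=\sum_jY_j=N-D$. Let $a_j,b_j,a_*,b_*$ be the conditional expectations of $A_j,B_j,A_*,B_*$ given the set of remaining objects. Thus $a_j$ and $b_j$ are the sums of $p(X_i)$ and $[1-p(X_i)]q(X_i)$ over the remaining objects in class $j$. Put $\mu=\max_{j\le m}\max(a_j,b_j)$, and observe that

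$$p-(1-p)q=p^2-(1-p)(q-p). \tag{3}$$

If $p$ and $q$ were equal and constant on a class, then $1/p$ would be $a_j/(a_j-b_j)$. The next lemma bounds the total error in this relation.

**Lemma 2.** *The outer class satisfies $a_*-b_*\le p(x_m)a_*$. If $p(x_m)>0$ and $u_j=1/p(x_j)$, then*

$$0\le\sum_{j=1}^m u_ja_j-Y\le u_m\mu,\qquad \sum_{j=1}^m\big|u_j(a_j-b_j)-a_j\big|\le2u_m\mu. \tag{4}$$

**Proof.** On the outer class, (3) is at most $p^2\le p(x_m)p$. This gives the first assertion.

Set $u_{-1}=0$. By Lemma 1 and (2), an object in class $j$ has $u_{j-1}\le1/p(X_i)\le u_j$ and $u_{j-2}\le1/q(X_i)\le u_j$. Multiply these relations by $p(X_i)$ and by $[1-p(X_i)]q(X_i)$, respectively, and sum over the remaining objects in the class. The result is

$$0\le u_ja_j-Y_j\le(u_j-u_{j-1})a_j,\qquad 0\le u_jb_j-(Y_j-a_j)\le(u_j-u_{j-2})b_j.$$

Summing the first relation gives the first part of (4). Subtracting the second from the first gives $|u_j(a_j-b_j)-a_j|\le(u_j-u_{j-2})\mu$, and the sum telescopes. □

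### 2.3. An isotonic solution

Fix $z>0$, let $\eta(k)=4z\sqrt k+12z^2$, and let

$$V=\frac{A_*+\eta(n_*)}{[A_*-B_*-2\eta(n_*)]^+}.$$

Then $V>1$, and $V$ will serve as an upper confidence limit for $u_m$. Suppose that $V<\infty$, and let $\Omega$ be the set of $v$ for which $0\le v_1\le\cdots\le v_m\le V$. The estimator is

$$\hat N=D+\max_{v\in\Omega}Q(v),\qquad Q(v)=\sum_{j=1}^m\big[2v_jA_j-v_j^2(A_j-B_j)\big].$$

No iteration is needed to compute it. For classes with $n_j>0$, let

$$\hat\theta_j=\min_{i\le j}\ \max_{k\ge j}\frac{A_i+\cdots+A_k}{n_i+\cdots+n_k}.$$

These are the slopes of the least concave majorant of the cumulative sums of $A_j$, plotted against those of $n_j$ (Robertson et al., 1988, Chapter 1). The function $\phi(t)=t/(2t-1)$ is decreasing on $(\frac12,\infty)$ and is its own inverse. Let

$$\hat u_j=\phi\big(\max\{\hat\theta_j,\phi(V)\}\big). \tag{5}$$

Give an empty class the value of the nearest non-empty class on its left, or the value $1$ if there is none. Then $\hat u\in\Omega$ and $\hat u_1\ge1$.

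To see that $\hat u$ maximizes $Q$, write

$$Q(v)=2\int_0^V\sum_{j:\,v_j>t}\big[A_j-t(A_j-B_j)\big]\,dt, \tag{6}$$

and note that each inner sum is over a terminal segment of $\{1,\ldots,m\}$. For $t<1$ all summands are non-negative, and $\hat u$ includes them all. For $1\le t<V$ the summand is $(2t-1)[\phi(t)n_j-A_j]$. A best terminal segment then consists, apart from empty classes, of the $j$ with $\hat\theta_j<\phi(t)$. These are the $j$ with $\hat u_j>t$.

If $\hat u_m<V$, then $Q(\hat u)$ is the sum of the classical removal estimates $A^2/(A-B)$ over the pooled classes.

A *run* is a set of consecutive indices. For $\xi\in\mathbb R^m$, let $\|\xi\|$ be the maximum of $|\sum_{j\in J}\xi_j|$ over runs $J$. Define residuals by $d_j(v)=v_j(A_j-B_j)-A_j$, and let

$$W=\eta(n)+\max_{j\le m}\max(A_j,B_j),\qquad R=12V^2W+V\|d(\hat u)\|.$$

The confidence interval is $\hat N\pm R$. If $V=\infty$, set $\hat N=D$ and $R=\infty$.

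**Example.** *Uncertain detection on the line.* If $h(x,r)=e^{-r^2}$, then $g(0)=1-e^{-\sqrt\pi/2}\approx0.59$. With uniformly placed objects, an analysis that estimates $f(0)$ consistently and takes $g(0)=1$ converges to 59% of the true density. On the other hand, $p(x)\sim\tau e^{-x^2}$ and $q(x)-p(x)\sim2\tau^3e^{-x^2}$ as $\tau\to0$. By (3), the removal formula applied to expected counts gives each remaining object the weight

$$\frac{p^2}{p-(1-p)q}=1+2\tau e^{x^2}+O(\tau^2).$$

Lemma 2 will show that a relative bias of order $\tau$ does not depend on the smoothness of this hazard.

## 3. Coverage

If $v$ and $v'$ are monotone in the same direction, with values in $[0,c]$, then

$$\|v\xi\|\le c\|\xi\|,\qquad\Big|\sum_j(v_j-v_j')\xi_j\Big|\le c\|\xi\|, \tag{7}$$

where $v\xi$ is the coordinatewise product. Both follow by writing $v_j=\int_0^c1\{v_j>t\}\,dt$. For the second, note that $\{j:v_j>t\}$ and $\{j:v'_j>t\}$ are nested and differ by a run.

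The maximal form of Bernstein's inequality is also needed (Freedman, 1975). Let $Z_1,\ldots,Z_m$ be independent sums of independent Bernoulli variables, with total $Z$ and $EZ=\lambda$. The inequality states that the maximum of the absolute centred partial sums exceeds $t$ with probability at most $2\exp\{-t^2/(2\lambda+2t/3)\}$. In particular,

$$P\Big\{\max_k\Big|\sum_{j\le k}(Z_j-EZ_j)\Big|>2z\sqrt\lambda+z^2\Big\}\le2e^{-z^2}. \tag{8}$$

Let $G$ be the event that $\|A-a\|$ and $\|B-b\|$ are at most $\eta(n)$, and that $|A_*-a_*|$ and $|B_*-b_*|$ are at most $\eta(n_*)$.

**Lemma 3.** *$P(G)\ge1-8e^{-z^2}$. If $G$ occurs and $V<\infty$, then $p(x_m)>0$, $u\in\Omega$, $\mu\le W$, and $\|d(u)\|\le5VW$.*

**Proof.** Outside the event in (8), $\lambda\le Z+2z\sqrt\lambda+z^2$, so that $\sqrt\lambda\le\sqrt Z+(1+\sqrt2)z$. Every centred sum over a run is then at most $4z\sqrt\lambda+2z^2\le\eta(Z)$ in absolute value. Four applications of this, conditionally on the set of remaining objects, give the first assertion.

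Suppose that $G$ occurs and $V<\infty$. Then $a_*-b_*>0$ and $a_*/(a_*-b_*)\le V$, so that $p(x_m)\ge1/V$ by Lemma 2. Also $\mu\le W$, since a single index is a run. Finally, (4) and (7) give

$$\|d(u)\|\le2V\mu+V\|A-a\|+V\|B-b\|+\|A-a\|\le5VW.\qquad\square$$

**Theorem 1.** *For all positions of the objects, all hazards satisfying (1), and all classes satisfying (2),*

$$P\{|\hat N-N|\le R\}\ge1-8e^{-z^2}.$$

**Proof.** It suffices to prove the inequality when $G$ occurs and $V<\infty$. Since $Q(u)=\sum_ju_jA_j-\sum_ju_jd_j(u)$, Lemma 3, (4) and (7) give

$$|Q(u)-Y|\le V\mu+V\|A-a\|+V\|d(u)\|\le7V^2W.$$

Next, since $u\in\Omega$ and $\hat u$ maximizes $Q$,

$$0\le Q(\hat u)-Q(u)=\sum_j(u_j-\hat u_j)\big[d_j(u)+d_j(\hat u)\big]\le5V^2W+V\|d(\hat u)\|.$$

The theorem follows because $\hat N-N=Q(\hat u)-Y$. □

## 4. Rates of convergence

### 4.1. Upper bounds

Fix $0\le w_0<w_1<w_2$ and $M\ge1$. The target is now the number $N$ of objects in $(w_0,w_1]$, and the length $L$ of the line tends to infinity. The positions and the hazard may change with $L$, subject to (1) and the following conditions.

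**(C1)** Any interval of length $\ell$ in $(0,w_2]$ contains at most $M(L\ell+L^{1/2})$ objects. Each of $(w_0,w_1]$ and $(w_1,w_2]$ contains at least $L/M$.

**(C2)** $h(x,r)\le M$ and $S(x,0)\ge1/M$ for $x>w_0$, and $h(w_2,2w_2)\ge1/M$.

Thus $N$ is of order $L$. Below, $c$ and $C$ denote positive constants that depend only on $w_0,w_1,w_2,M$, and assertions are for sufficiently large $L$. For small $\tau$, (C2) implies that

$$c\tau\le p(x)\le q(x)\le M\tau,\qquad w_0<x\le w_2. \tag{9}$$

The first lemma is deterministic. It is an analogue of Marshall's lemma for least concave majorants (see Robertson et al., 1988).

**Lemma 4.** *If $v\in\Omega$ and $v_1>0$, then $\|d(\hat u)\|\le(V/v_1)\|d(v)\|$.*

**Proof.** Let $\varepsilon=\|d(v)\|/v_1$. By (7), the sum of $A_j-B_j-A_j/v_j$ over any run is at most $\varepsilon$ in absolute value. Let $J$ be a level set of $\hat u$, with value $t$, and for $k\in J$ let

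$$T_k=\sum_{j\in J,\ j\le k}(A_j-B_j-A_j/t).$$

The summands are a fixed positive multiple of $A_j-\phi(t)n_j$. So, by (5) and the concave majorant property, $T_k\le0$, and the sum over all of $J$ vanishes if $t<V$.

If $v_k\le t$, then $T_k\ge\sum_{j\in J,j\le k}(A_j-B_j-A_j/v_j)\ge-\varepsilon$. If $v_k>t$, then $t<V$, and

$$-T_k=\sum_{j\in J,\ j>k}(A_j-B_j-A_j/t)\le\sum_{j\in J,\ j>k}(A_j-B_j-A_j/v_j)\le\varepsilon.$$

Earlier level sets contribute zero to $\sum_{j\le k}d_j(\hat u)$, which therefore equals $tT_k$ and lies in $[-V\varepsilon,0]$. A sum over a run is a difference of two such partial sums. □

**Lemma 5.** *Assume (C1) and (C2). Suppose that $x_0\ge w_0$, $L^{-2/7}\le\tau\le L^{-1/6}$, and $1\le z^2\le\log L$. Suppose also that classes $1,\ldots,m$ have widths at most $\Delta$, where $L^{-1/2}\le\Delta\le x_m$. Then $\mu\le CL\Delta\tau$ and, with probability at least $1-C/L$,*

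$$V\le C/\tau,\qquad W\le C\big(z\sqrt{Lx_m\tau}+L\Delta\tau\big).$$

**Proof.** By (C1) and (9), $\mu$, $EA_j$ and $EB_j$ are at most $CL\Delta\tau$. Similarly, $En\le CLx_m\tau$ and $En_*\le CL\tau$. Each count is a sum of independent Bernoulli variables, and at most $CL$ classes contain objects. So, by (8), with probability at least $1-C/L$ every count is within $C(\sqrt{\lambda\log L}+\log L)$ of its mean $\lambda$. Since $L\Delta\tau\ge L^{3/14}$, the bound on $W$ follows.

For $V$, let $\kappa=3\tau^2/w_1$. If $x>w_1$, then $(x-\kappa)^2\le x^2-3\tau^2$, so that $q(x)\le p(x-\kappa)$ by Lemma 1. By (3), (9), (C1) and (C2),

$$E(A_*-B_*)\ge cL\tau^2-\sum_{w_1<X_i\le w_2}\big[p(X_i-\kappa)-p(X_i)\big].$$

The sum is the integral, over $0<t<M\tau$, of the number of objects in the outer class for which $p(X_i)\le t<p(X_i-\kappa)$. Since $p$ is monotone, these objects lie in an interval of length $\kappa$. The sum is therefore at most $C\tau(L\tau^2+L^{1/2})=o(L\tau^2)$.

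The deviations of $A_*$ and $B_*$ from their means, and $\eta(n_*)$, are $O(\sqrt{L\tau\log L})$. This too is $o(L\tau^2)$, because $L\tau^3\ge L^{1/7}$. Thus the numerator of $V$ is at most $CL\tau$, and the denominator is at least $cL\tau^2$. □

Given $0<x_0<x_m$ and $\tau$, call the classes *regular* if they divide $(x_0^2,x_m^2]$ into $\lfloor(x_m^2-x_0^2)/(3\tau^2)\rfloor\ge1$ equal parts. Regular classes satisfy (2) and have widths at most $\Delta=3\tau^2/x_0$.

Let $0<\alpha<1$ and $z^2=\log(8/\alpha)$. An interval $I_L$ for $N$ is defined as follows.

If $w_0>0$, then $I_L$ is $\hat N\pm R$, computed with regular classes on $(w_0,w_1]$ and $\tau=L^{-1/5}w_0^{3/5}$.

If $w_0=0$, let $s_k=2^{-k}w_1$ and choose $K$ so that $L^{-1/7}\le s_K<2L^{-1/7}$. For $k=1,\ldots,K$, form $\hat N\pm R$ on $(s_k,2s_k]$ with regular classes, $\tau_k=L^{-1/5}s_k^{3/5}$, and $z_k^2=z^2+K-k+1$ in place of $z^2$. On $(0,s_K]$ use a single class, $\tau=\tau_K$, and $z^2+1$ in place of $z^2$, and form $[D,D+VW]$. The outer class is $(w_1,w_2]$ in every case. Then $I_L$ is the sum of these $K+1$ intervals.

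**Theorem 2.** *For all positions and all hazards satisfying (1), $P\{N\in I_L\}\ge1-\alpha$. Uniformly under (C1) and (C2), with probability at least $1-\alpha-o(1)$, $I_L$ contains $N$ and has length at most*

$$CzL^{4/5}\quad\text{if } w_0>0,\qquad CzL^{6/7}\quad\text{if } w_0=0.$$

**Proof.** For $w_0>0$, coverage is Theorem 1. For the single class $(0,s_K]$, (4) and Lemma 3 give $0\le Y\le u_1a_1\le VW$ when $G$ occurs and $V<\infty$. So, for $w_0=0$, all $K+1$ intervals cover unless one of their events $G$ fails. This has probability at most $\alpha[e^{-1}+(e-1)^{-1}]<\alpha$.

For the length, consider regular classes with $x_0\ge L^{-1/7}$, $x_m\le Cx_0$, and $\tau=L^{-1/5}x_0^{3/5}$. Then $\tau\ge L^{-2/7}$ and $\Delta\ge L^{-3/7}$, so Lemma 5 applies. Suppose that its conclusions hold and that $G$ occurs. By (9), $V/u_1\le C$, and then $\|d(\hat u)\|\le CVW$ by Lemmas 3 and 4. Therefore

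$$R\le CV^2W\le C\Big(z\sqrt{\frac{Lx_0}{\tau^3}}+\frac{L\tau}{x_0}\Big)\le CzL^{4/5}x_0^{-2/5}.$$

This proves the assertion for $w_0>0$.

If $w_0=0$, then $z_k^2\le\log L$ for all $k$, and the conclusions of Lemma 5 hold for all $K+1$ intervals with probability $1-O(K/L)$. The first $K$ intervals have total length at most

$$CL^{4/5}s_K^{-2/5}\sum_{k=1}^K z_k2^{-2(K-k)/5}\le CzL^{6/7}.$$

For the last, Lemma 5 with $\Delta=s_K$ gives $VW\le CzLs_K\le CzL^{6/7}$. □

When $w_0>0$, condition (C2) is hardly a restriction on a fixed hazard. If $h$ satisfies (1) and is positive at some point with $x>0$, then (C2) holds for all small $w_2$ and some $M$. This includes unbounded hazards such as $r^{-3}$. Further, (C1) holds with probability approaching one, for large $M$, when the objects form a homogeneous Poisson process with intensity proportional to $L$; it suffices to apply Poisson tail bounds to cells of length $L^{-1/2}$.

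Theorem 2 with $\alpha<\frac12$ therefore has the following consequence. *Among homogeneous Poisson models that satisfy (1) and in which sightings can occur, the distribution of the sightings determines the density of objects.* It then determines $g$ almost everywhere, and so determines $g(0+)$.

### 4.2. A normal limit

The constants in $R$ are conservative. With a slightly smaller $\tau$, the bias is negligible and ordinary standard errors are available. Let $\hat\sigma^2=\sum_j\hat u_j^4n_j$.

**Theorem 3.** *Assume (1), (C1) and (C2), with $w_0>0$. Use regular classes on $(w_0,w_1]$, $z^2=\log L$, and $\tau=L^{-\beta}$, where $1/5<\beta<1/4$. Then $(\hat N-N)/\hat\sigma$ converges in distribution to the standard normal.*

**Proof.** Let $\Gamma=(L/\tau^3)^{1/2}$, and note that $L\tau=o(\Gamma)$ and $\Gamma=o(L)$. By (9), the $u_j$ are all of order $1/\tau$, and $b_j\le Ca_j$. By Lemma 5, $\mu\le CL\tau^3$.

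Write $a(J)=\sum_{j\in J}a_j$. With probability approaching one, $G$ and the conclusions of Lemma 5 hold, $Y\ge cL$, and

$$\Big|\sum_{j\in J}(A_j-a_j)\Big|+\Big|\sum_{j\in J}(B_j-b_j)\Big|\le C\big(\sqrt{a(J)\log L}+\log L\big) \tag{10}$$

for all runs $J$. Here (10) follows from (8), since there are at most $CL$ runs. Suppose that these events occur.

The first step is to replace $Q(\hat u)$ by $Q(u)$. Let $J_t$ be the run by which $\{j:\hat u_j>t\}$ and $\{j:u_j>t\}$ differ, and let

$$H=\int_0^Va(J_t)\,dt=\sum_ja_j|\hat u_j-u_j|.$$

The conditional mean of the summand in (6) is

$$a_j(1-t/u_j)-(t/u_j)\big[u_j(a_j-b_j)-a_j\big].$$

The first term contributes $-\sum_ja_j(\hat u_j-u_j)^2/u_j$ to $Q(\hat u)-Q(u)$. By Schwarz's inequality, this is at most $-H^2/\sum_ja_ju_j\le-cH^2/L$. The second term contributes at most $CVu_m\mu\le CL\tau$, by (4). By (10) and Schwarz's inequality, the centred part contributes at most $CV(\sqrt{VH\log L}+V\log L)$. Since $V^2\log L\le CL\tau$,

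$$0\le Q(\hat u)-Q(u)\le-cH^2/L+C\tau^{-3/2}\sqrt{H\log L}+CL\tau.$$

By Young's inequality, the middle term on the right is at most $cH^2/(2L)+CL^{1/3}\tau^{-2}(\log L)^{2/3}$. The last expression is $o(\Gamma)$, because $L\tau^3\ge L^{1/4}$. It follows that

$$Q(\hat u)-Q(u)=o(\Gamma),\qquad H=o(L). \tag{11}$$

Next, condition only on the set of remaining objects, with $Y\ge cL$. Then $Q(u)$ is a sum of $Y$ independent terms, an object in class $j$ contributing $2u_j-u_j^2$, $u_j^2$, or $0$. By (4), its mean is $Y+O(u_m^2\mu)=Y+o(\Gamma)$. Each term is $O(\tau^{-2})=o(\Gamma)$ and has mean $O(1/\tau)$. So the variance is asymptotic to

$$\sigma^2=\sum_ju_j^4(a_j+b_j),$$

which is of exact order $\Gamma^2$. By Lindeberg's theorem, $[Q(u)-Y]/\sigma$ is asymptotically standard normal.

Finally, on the events above, (7) and (11) give

$$|\hat\sigma^2-\sigma^2|\le2V^4W+CV^3H=o(\Gamma^2).$$

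The theorem now follows from (11) and $\hat N-N=Q(\hat u)-Y$. □

### 4.3. Lower bounds

The rates in Theorem 2 are slow, but neither the grouping nor the method is responsible for this.

**Theorem 4.** *Let $\rho=4/5$ if $w_0>0$ and $\rho=6/7$ if $w_0=0$, and let $M$ be sufficiently large. There is a $c>0$ with the following property. For all large $L$ and any estimator $\tilde N$ based on the exact perpendicular and forward distances of all sightings, there are positions and a hazard satisfying (1), (C1) and (C2) for which*

$$P\{|\tilde N-N|\ge cL^\rho\}\ge1/3.$$

*If $w_0>0$, the inequality also holds in some homogeneous Poisson model that satisfies (1), (C2) and $g(0)=1$.*

**Proof.** Let $s=w_2$ if $w_0>0$ and $s=L^{-1/7}$ if $w_0=0$. Put $\tau=L^{-1/5}s^{3/5}$ and $\varepsilon=\delta\tau/s^2$, where $\delta$ is a small constant on which the constants $C$ below do not depend. Then $\tau\le s^2$ and $\varepsilon\le\delta$.

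Two hazards $h_0$ and $h_1$ are constructed. Both vanish if $x>w_2$ or $r>2w_2$, and both equal $1$ if $s<x\le w_2$ and $r\le2w_2$. For $x\le s$ and $r\le2w_2$, write $y=\sqrt{r^2-x^2}$ and let

$$\gamma(x)=3-x^2/s^2,\qquad S_0(x,y)=\exp\Big\{-\gamma(x)\Big(\sqrt{4w_2^2-x^2}-y\Big)\Big\},$$

$$h_0(x,r)=\gamma(x),\qquad h_1(x,r)=\frac{\gamma(x)}{1-\varepsilon/S_0(x,\max\{y,\tau\})}. \tag{12}$$

Here $S_0\ge e^{-6w_2}$, so that $2\le h_1\le6$ on this region when $\delta$ is small. Thus (C2) holds for both hazards.

It is clear that $h_0$ satisfies (1) and that $h_1$ is non-increasing in $r$. For fixed $r$, regard $\log h_1$ as a function of $x^2$. The derivative of $\log\gamma$ is at most $-1/(3s^2)$. The function $\max\{y,\tau\}$ has Lipschitz constant at most $1/(2\tau)$, and $s^{-2}\le1/\tau$. So $\log S_0(x,\max\{y,\tau\})$ has Lipschitz constant at most $C/\tau$, and the logarithm of the denominator in (12) has Lipschitz constant at most $C\varepsilon/\tau=C\delta/s^2$. For small $\delta$, then, $h_1$ is non-increasing in $x$ and satisfies (1).

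In Model 0, the hazard is $h_0$, and the $X_i$ form a Poisson process on $(0,w_2]$ with intensity $L$. In Model 1, the hazard is $h_1$, and the intensity is lowered to $(1-\varepsilon)L$ on $(0,s]$. The sightings $(x,y)$ then form Poisson processes, with intensities $\lambda_0$ and $\lambda_1$ that agree for $x>s$.

Let $x\le s$. For $y\ge\tau$, the logarithmic derivative of $S_0-\varepsilon$ with respect to $y$ is $h_1$. So the survival function in Model 1 is $(S_0-\varepsilon)/(1-\varepsilon)$, and $\lambda_1=L\gamma S_0=\lambda_0$. For $y<\tau$, both hazards are constant in $y$, and

$$\lambda_1/\lambda_0=\exp\{-(h_1-\gamma)(\tau-y)\}=1+O(\varepsilon\tau).$$

It follows that

$$\iint\frac{(\lambda_1-\lambda_0)^2}{\lambda_0}\,dx\,dy\le CLs\varepsilon^2\tau^3=C\delta^2.$$

The chi-squared divergence between the two Poisson processes is the exponential of the left side, less one. So $\delta$ may be chosen to make their total variation distance at most $1/6$.

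The expectations of $N$ in the two models differ by $L\varepsilon(w_1-w_0)$ if $w_0>0$, and by $L\varepsilon s$ if $w_0=0$. In either case, the difference is at least $4cL^\rho$ for some $c>0$. In one of the models, therefore, $|\tilde N-EN|\ge2cL^\rho$ with probability at least $5/12$. In both, $N-EN=O_p(L^{1/2})$, and (C1) holds with probability approaching one. The first assertion follows by conditioning on the positions.

If $w_0>0$, both models are homogeneous. Adding $r^{-1}1\{x\le L^{-2},\,r\le2w_2\}$ to both hazards preserves (1) and (C2) and makes $g(0)=1$. With probability approaching one, it affects no object. This proves the second assertion. □

Thus, away from the line, knowing that the objects are uniform and that $g(0)=1$ would not improve the rate.

The construction also shows that neither half of (1) can be omitted. In (12), take $s=w_2$, $\tau=0$, and a fixed small $\varepsilon$ of either sign. Then $\lambda_1=\lambda_0$ exactly, although the densities of objects differ. If $\varepsilon>0$, then $h_1$ is non-increasing in $r$. If $\varepsilon<0$, then $h_1$ is non-increasing in $x$: it now increases with $S_0$, and for fixed $r$, $\log S_0$ is the sum of the non-increasing function $\gamma(x)y$ and a Lipschitz function of $x^2$. Either ordering by itself leaves the density of objects undetermined.
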